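# Factored-Reward Bandits without Intermediate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Factored-Reward Bandit (FRB), the learner chooses one of $k$ arms in each of $d$ components and earns the product of $d$ noisy intermediate observations. We ask how much these observations are worth, by studying the minimax regret of a learner that sees only their product. For fixed $d$ and noise level $\sigma$, this regret is $\min\{T,\ k^d+\sigma\sqrt{kT}+\sigma^d\sqrt{k^dT}\}$ at every horizon $T$, up to logarithmic factors. We then turn to the dependence on $d$. For light-tailed noise of variance at most $\sigma^2$, the coefficient of $\sqrt T$ is $\sigma\sqrt{kB^{d-1}}$, up to factors polynomial in $d$ and $\log k$, where

$$B=\max\Big\{k\sigma^2,\ 1+\sigma^2+\frac{(k-1)\sigma^4}{1+\sigma^2}\Big\}.$$

The matching lower bound holds when $(k-2)\sigma^2\ge1$ or the allowed subgaussian proxy is at least $1+\sigma^2$. In the remaining cases, we determine the base within a factor $1+1/(k-1)$. The second branch of $B$ arises because a product does not reveal the scales of its factors. The upper bound is attained by `F-Probe`, an algorithm that uses the second moments of the rewards to decide where to look for their means.

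## 1. Introduction

Many decisions act on a chain of stages whose effects multiply. A seller picks an advertisement, a landing page and a price, and each choice scales the revenue by a random factor. Mussi et al. (2024) formalized such problems as *Factored-Reward Bandits* (FRBs). They showed that a learner who observes every factor has minimax regret $\widetilde\Theta(\sigma d\sqrt{kT})$ for large $T$. Measuring every stage may be expensive, however, and the seller may want to know what is lost by recording only the revenue.

The available bounds do not settle this. For reward-only learners, Mussi et al. (2024) prove a lower bound $\Omega(\sigma^d\sqrt{kT/d})$. They also note that ignoring the structure gives $\widetilde{\mathcal O}\big(\sqrt{k^d((1+\sigma^2)^d-1)T}\big)$. If we write the coefficient of $\sqrt T$ as $b^{d/2}$, the *base* $b$ is thus known only to lie between $\sigma^2$ and $k(1+\sigma^2)$. They interpret their lower bound as saying that the factored structure alone removes the factor $k^d$. We show that this fails when $k\sigma^2$ is large, and that for small $k\sigma^2$ it holds only after an unavoidable initial cost of $k^d$.

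Work on rank-one and factored bandits (Katariya et al., 2017; Zimmert & Seldin, 2018) bounds the noise of the reward directly. In an FRB, the noise is itself factored, and its size carries information about the means. Our results quantify that information.

**Contributions.**

- In Section 2, we define the reward-only problem.
- In Section 3, we prove two lower bounds. The first holds at every horizon (Theorem 3.1). The second hides the optimal action by rescaling an unknown subset of the components (Theorem 3.2).
- In Section 4, we present `F-Probe` and bound its regret (Theorem 4.1). To our knowledge, it is the first reward-only guarantee that exploits the structure of an FRB.
- In Section 5, we deduce the minimax rate for fixed $d$ (Corollary 5.1) and the base of the exponential (Corollary 5.2).

Appendix A covers further related work, and Appendix B contains the full proofs.

## 2. Reward-Only Factored-Reward Bandits

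**Problem Formulation.** Let $d,k,T\ge2$, $[n]=\{1,\dots,n\}$ and $\mathcal A=[k]^d$. An FRB assigns a distribution $\nu_{i,j}$ with mean $\mu_{i,j}\in[0,1]$ to each arm $j\in[k]$ of each component $i\in[d]$. When the learner plays $\mathbf a\in\mathcal A$, fresh independent variables $x_i\sim\nu_{i,a_i}$ are drawn. The learner sees only $r=\prod_i x_i$.

Each noise term $x_i-\mu_{i,a_i}$ has variance at most $\sigma^2$ and is $\bar\sigma^2$-subgaussian, where $0<\sigma\le\bar\sigma<\infty$ are known. The model of Mussi et al. (2024) is the case $\bar\sigma=\sigma$. The second moment $v_{i,j}$ of $\nu_{i,j}$ satisfies

$$\mu_{i,j}^2\le v_{i,j}\le\mu_{i,j}^2+\sigma^2. \tag{1}$$

The reward of $\mathbf a$ has mean $\mu_{\mathbf a}=\prod_i\mu_{i,a_i}$ and second moment $v_{\mathbf a}=\prod_iv_{i,a_i}$. We write $(j,\mathbf a_{-i})$ for $\mathbf a$ with its $i$-th entry replaced by $j$.

**Learning Problem.** Fix $a_i^*\in\arg\max_j\mu_{i,j}$, and let $\mu_i^*=\mu_{i,a_i^*}$, $\mu^*=\prod_i\mu_i^*$ and $\Delta_{\mathbf a}=\mu^*-\mu_{\mathbf a}$. We study

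$$R_T^\dagger=\inf_{\text{algorithms}}\ \sup_{\text{FRBs}}\ \mathbb E\sum_{t\le T}\Delta_{\mathbf a(t)}.$$

Our bounds involve the convex function $\beta(c)=c+(k-1)\sigma^4/c$. With $\bar c=\min\{1+\sigma^2,\max\{1,\bar\sigma^2\}\}$, define

$$B=\max_{c\in[\sigma^2,\,1+\sigma^2]}\beta(c),\qquad \underline B=\max_{c\in[\sigma^2,\,\bar c]}\beta(c).$$

By convexity, $B$ is the quantity displayed in the abstract, and

$$\max\{k\sigma^2,\ 1+\sigma^2\}\le B\le1+k\sigma^2. \tag{2}$$

## 3. Regret Lower Bounds

### 3.1. A Lower Bound for Every Horizon

**Theorem 3.1 (Finite-Horizon Lower Bound).** *For every $T$,*

$$R_T^\dagger\ge\frac1{48}\min\Big\{T,\ k^d+\sigma\sqrt{kT}+\sigma^d\sqrt{k^dT}\Big\}.$$

*Proof Sketch.* If each component has one arm with nonzero mean, then only one action vector has nonzero mean. Finding it costs $k^d$ even without noise. With observations in $\{\pm\sigma\}$, as in Mussi et al. (2024, Theorem 3.2), all other action vectors have the same reward law. The classical lower bound for $k^d$ unrelated arms then applies. □

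### 3.2. A Lower Bound from Scale Ambiguity

When $k\sigma^2\le1$, the coefficient of $\sqrt T$ in Theorem 3.1 does not grow with $d$. A different construction shows that the true coefficient still grows exponentially.

**Theorem 3.2 (Scale-Ambiguity Lower Bound).** *For $T\ge k^d(1+\sigma^2)^d$,*

$$R_T^\dagger\ge\frac{\sigma}{16}\sqrt{\frac{k\,\underline B^{\,d-1}\,T}{d}}.$$

*Proof Sketch.* Give the arms of a component the amplitudes $(\sqrt c,\sigma,\dots,\sigma)$, with $c>\sigma^2$. By (1), the first arm must have positive mean. After multiplying all amplitudes by $\sigma/\sqrt c$, the first arm may have mean zero, and any other arm may be the best. The size of the reward reveals how many components were rescaled, but not which ones. Counting the possible optimal actions, weighted by their variances, gives the binomial expansion of $\beta(c)^{d-1}$. □

## 4. A Matching Algorithm

`F-Probe` maintains an active set $\mathcal S=S_1\times\dots\times S_d$ and works in phases. If it knew an action $\mathbf b$ with $\mu_{\mathbf b}\ge\mu^*/2$, it could compare arms cheaply by changing one entry of $\mathbf b$ at a time. The difficulty is to find such a $\mathbf b$. To do so, it randomizes the other components and reweights the reward by functions that we call *probes*.

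**Estimates and parameters.** Every estimate in phase $\ell$ is a median of $L_\ell$ block means. Let

$$\eta=\frac1d,\qquad H=k\sigma^2B^{d-1},\qquad s=\lceil\log T\rceil,\qquad M=\big(1+\bar\sigma\sqrt{2s+2}\big)^d,$$

$$\epsilon_\ell=2^{-\ell},\qquad\bar\epsilon=\max\Big\{\sqrt{d^5H\log(kd)/T},\ 1/T\Big\},\qquad L_\ell=\big\lceil48d\log(kd)+16\log(\epsilon_\ell/\bar\epsilon)\big\rceil.$$

The two block sizes are $n_\ell=\lceil175d^2M/\epsilon_\ell\rceil$ and $n'_\ell=\lceil512e^5d^2\sigma^2B^{d-1}/\epsilon_\ell^2\rceil$.

**Sampling laws and probes.** Consider one component and drop its index. We are given its active arms $S$, a *pivot* $p\in S$, and estimates $\hat u_j\in[0,1]$ of $v_j/v_p$. Define

$$y_j=\sigma^2(\hat u_j+\eta)\ \ (j\ne p),\qquad y_p=(1+3\eta)B-\sum_{j\ne p}y_j,\qquad q_j=\frac{y_j}{(1+3\eta)B}.$$

Since $B\ge k\sigma^2$, we have $y_p\ge\sigma^2$, so $q$ is a positive probability vector. Put $\gamma_p=\sqrt{y_p}$ and $\gamma_j=\sigma$ for $j\ne p$.

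For $\tau\in\{\eta,2\eta,\dots,(d+2)\eta\}$, let $\psi_\tau\in\mathbb R^S$ have entries $\sqrt{(\hat u_j-\tau)_+}$. For each such $\tau$ and each $j\in S$, choose a $\sqrt\eta$-net of the unit sphere of

$$V_{j,\tau}=\operatorname{span}\{e_p,e_j,\psi_\tau\}$$

with at most $(1+2\sqrt d)^3$ points (Vershynin, 2018, Corollary 4.2.13). Each net point $\omega$ defines the probe $w(l)=\omega_l\gamma_l/q_l$, $l\in S$. The set $\mathcal W$ of probes has at most $(kd)^6$ elements.

**The subroutine `Select`$(i,P)$.** Here $P\subseteq[d]\setminus\{i\}$, and components outside $P\cup\{i\}$ are held fixed. For each $j\in S_i$, play $n'_\ell L_\ell$ rounds with $a_i=j$, drawing each $a_l$, $l\in P$, independently from the sampling law of component $l$. For each tuple $\mathbf w\in\prod_{l\in P}\mathcal W_l$, use these rounds to estimate the mean of

$$Y=r\prod_{l\in P}w_l(a_l).$$

Return the arm $j$ of the pair $(j,\mathbf w)$ with the largest estimate.

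**Algorithm 1: `F-Probe`.** Start with $S_i=[k]$ for all $i$. For $\ell=1,2,\dots$, while $\epsilon_\ell\ge\bar\epsilon$:

1. **Survey.** Play each $\mathbf a\in\mathcal S$ for $n_\ell L_\ell$ rounds, and form estimates $\hat\mu_{\mathbf a}$ and $\hat v_{\mathbf a}$. Let $\mathbf b^0$ maximize $\hat\mu$ and let $\mathbf p$ maximize $\hat v$. Build the sampling law and probes of each component $i$ from the pivot $p_i$ and $\hat u_{i,j}=\hat v_{(j,\mathbf p_{-i})}/\hat v_{\mathbf p}$, with $0/0=0$.
2. **Search.** For each $g\in[d]$, build a candidate $\mathbf b^g$. First set $b^g_g=\texttt{Select}(g,[d]\setminus\{g\})$. Then, holding $a_g=b^g_g$, set $b^g_i=\texttt{Select}(i,[d]\setminus\{i,g\})$ for each $i\ne g$.
3. **Eliminate.** For each $g\in\{0,\dots,d\}$, $i\in[d]$ and $j\in S_i$, estimate the mean of $(j,\mathbf b^g_{-i})$ from $n'_\ell L_\ell$ new rounds. Remove $j$ from $S_i$ if, for some $g$, another arm of $S_i$ has an estimate larger by more than $2\epsilon_\ell$. If this would empty $S_i$, leave $S_i$ unchanged.

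After the last phase, play any active action. Stop at round $T$.

### 4.1. Worst-Case Regret Analysis

**Theorem 4.1 (Upper Bound for `F-Probe`).** *For a universal constant $C$, the expected regret of `F-Probe` on every FRB is at most*

$$C\,d^{7/2}\,\sigma\sqrt{kB^{d-1}T\log(kd)}\ +\ C\,d^4k^dM\log^2(kdT).$$

The second term is polylogarithmic in $T$, and it is the only term that depends on $\bar\sigma$.

*Proof Sketch.* If all second moments are at most $M\mu^*$, the survey already finds a good action. Otherwise, it estimates the ratios $v_{i,j}/v_{i,p_i}$, although not the scales $v_{i,p_i}$. The main step is Lemma B.3: whatever the scale, some probe has squared mean at least about $(\mu_i^*)^2/B$ times its second moment. These ratios multiply across components, so the search finds a good action at cost proportional to $B^{d-1}$. □

## 5. The Value of Intermediate Observations

**Corollary 5.1 (Fixed Dimension).** *Let $\bar\sigma=\sigma$. For all $k,\sigma,T$, up to a factor $C_d(\log T)^{d/2+2}$ with $C_d$ depending only on $d$,*

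$$R_T^\dagger\asymp\min\Big\{T,\ k^d+\sigma\sqrt{kT}+\sigma^d\sqrt{k^dT}\Big\}.$$

**Corollary 5.2 (Base of the Exponential).** *For all $d,k,\sigma,\bar\sigma$,*

$$\frac{\sigma}{16}\sqrt{\frac{k\underline B^{\,d-1}}d}\le\liminf_{T\to\infty}\frac{R_T^\dagger}{\sqrt T}\le\limsup_{T\to\infty}\frac{R_T^\dagger}{\sqrt T}\le Cd^{7/2}\sigma\sqrt{kB^{d-1}\log(kd)}.$$

*We have $\underline B=B$ if $(k-2)\sigma^2\ge1$ or $\bar\sigma^2\ge1+\sigma^2$. The lower bound also holds with $B$ in place of $\underline B$ when $k=2$ and $\sigma=\bar\sigma=1$. In all cases,*

$$B/\underline B\le1+\min\{\sigma^2,\ 1/(k-1)\}.$$

By the last inequality, the two bounds also match up to polynomial factors whenever $d\le k$ or $d\sigma^2\le1$. Wherever they match, comparison with the rate $\sigma d\sqrt{kT}$ shows that intermediate observations are worth a factor $B^{(d-1)/2}$, up to polynomial factors in $d$ and logarithms. In the model of Mussi et al. (2024), this has three consequences.

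- If $(k-2)\sigma^2\ge1$, the factor is $(k\sigma^2)^{(d-1)/2}$. The dependence on $k^d$ remains in the leading term.
- If $\sigma^2\le1/\max\{k,d\}$, then $B\le1+2\sigma^2$ and $B^{d-1}\le e^2$. The observations save the initial cost, but only a polynomial factor thereafter.
- For $1$-subgaussian noise, the base is exactly $k$ when $k\ge3$, and exactly $5/2$ when $k=2$. Earlier bounds placed it between $1$ and $2k$.

**Remark 5.1 (Observations in $[0,1]$).** If all observations lie in $[0,1]$, then $v_{\mathbf a}\le\mu^*$ and $\operatorname{Var}(r)\le d\sigma^2$. Run `F-Probe` with $M=B=1$ and without probes or search. Case 1 of Lemma B.4 always applies, so Theorem 4.1 holds with $M=B=1$. An exponential coefficient therefore requires observations outside $[0,1]$, whereas the initial cost $k^d$ does not.

## 6. Discussion and Conclusions

We characterized the regret of reward-only FRBs at every horizon for fixed $d$, and identified how its leading coefficient grows with $d$. Two obstacles determine that growth. An arm can hide among $k$ arms with the same noise, and a product conceals the scales of its factors. The formula for $B$ switches between them at $(k-2)\sigma^2=1$.

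Three questions remain. Our bounds differ by a factor of order $d^4\sqrt{\log(kd)}$ even when their bases agree. When $(k-2)\sigma^2<1$ and $\bar\sigma^2<1+\sigma^2$, we have in general only located the base in $[\underline B,B]$. Finally, `F-Probe` enumerates $(kd)^{\mathcal O(d)}$ tuples of probes, and we have not tried to reduce this cost.

## A. Additional Related Works

**Rank-one structure.** Comparing the arms of one component while randomizing the others is the principle behind the algorithms of Katariya et al. (2017) and Zimmert & Seldin (2018). Our sampling laws and probes refine it using (1). Huang et al. (2021) prove lower bounds exponential in the order of a rank-one polynomial under additive noise, analogous to the last term of Theorem 3.1. Finding a moderately good action and then refining it locally appears in that work and in Lattimore & Hao (2021).

**Standard tools.** Sampling in proportion to estimated variances is studied by Antos et al. (2010). We use the median of means as in Bubeck et al. (2013), phase-dependent confidence levels as in Auer & Ortner (2010), and the averaging argument of Auer et al. (2002).

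## B. Proofs and Derivations

### B.1. Proofs of the Theorems

**Proof of Theorem 3.1.** Draw $\mathbf h$ uniformly from $\mathcal A$, and let arm $j$ of component $i$ deterministically output $\mathbb 1\{j=h_i\}$. The learner sees only zeros until it plays $\mathbf h$. It therefore finds $\mathbf h$ within $t$ rounds with probability at most $t/k^d$. Taking $t=\min\{T,\lfloor k^d/2\rfloor\}$ gives $R_T^\dagger\ge\min\{T,k^d\}/6$. This proves the theorem for $T\le k^d$.

Let $T>k^d$ and $n\in\{1,d\}$. Apply Lemma B.1 to $\mathcal H=[k]^n\times\{1\}^{d-n}$. Give every arm of the first $n$ components amplitude $\sigma$, and give each other component the amplitudes $(1,0,\dots,0)$. Then $N=k^n$, $\rho=\sigma^n$ and $\Delta_0=\min\{1,\sigma^n\}$. Since $T\ge k^n$,

$$R_T^\dagger\ge\tfrac1{16}\min\big\{T,\ \sigma^n\sqrt{k^nT}\big\}.$$

Averaging the three bounds gives the claim. □

**Proof of Theorem 3.2.** Choose $c\in[\sigma^2,\bar c]$ with $\beta(c)=\underline B$. For $0\le m\le d-1$, let $\mathcal H_m$ consist of the actions $\mathbf h$ for which exactly $m$ of $h_2,\dots,h_d$ differ from $1$. For $\mathbf h\in\mathcal H_m$, give component $1$ the amplitudes $(\sigma,\dots,\sigma)$, and give each component $i\ge2$ the amplitudes

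$$(\sqrt c,\sigma,\dots,\sigma)\ \text{ if }h_i=1,\qquad\frac\sigma{\sqrt c}\,(\sqrt c,\sigma,\dots,\sigma)\ \text{ if }h_i\ne1.$$

Condition (i) of Lemma B.1 holds because $\sigma^2\le c\le\bar c$. Condition (ii) holds because exactly $m$ components are rescaled. The parameters of the lemma are

$$N_m=k\binom{d-1}m(k-1)^m,\qquad\rho_m^2=\sigma^2\Big(\frac{\sigma^4}c\Big)^mc^{\,d-1-m}.$$

The binomial theorem gives $\sum_mN_m\rho_m^2=k\sigma^2\underline B^{\,d-1}$, so some $m$ satisfies $N_m\rho_m^2\ge k\sigma^2\underline B^{\,d-1}/d$.

Every amplitude is at most $\sqrt{1+\sigma^2}$, whence $\rho_m/\Delta_0\le(1+\sigma^2)^{d/2}$. Together with $N_m\le k^d$, the assumption on $T$ gives $\rho_m\sqrt{N_mT}\le\Delta_0T$. Lemma B.1 concludes the proof. □

**Proof of Theorem 4.1.** Consider a median of $L$ means, each computed from $n$ independent copies of a variable with variance $V$. By Chebyshev's inequality, each mean errs by more than $2\sqrt{V/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}$.

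For the analysis, let all phases run to completion and count only the first $T$ rounds. Call a phase *good* if each of its estimates has error at most $2\sqrt{V/n}$. Here means and variances are conditional on the history before the relevant samples are drawn. A phase computes at most

$$2k^d+d^2k(kd)^{6(d-1)}+(d+1)dk\le(kd)^{6d}$$

estimates. Phase $\ell$ therefore fails to be good with probability at most $\delta_\ell=(\bar\epsilon/\epsilon_\ell)^2$.

Any phase $\ell$ completed by round $T$ satisfies $M/\epsilon_\ell\le n_\ell\le T$. Suppose that phase $\ell$ is reached and all earlier phases are good. By induction with Lemma B.4, $\mathbf a^*$ is active and all active actions have gap at most $8d\epsilon_{\ell-1}=16d\epsilon_\ell$. For $\ell=1$ this is trivial. The gap bound persists whatever happens later, since only active actions are played and the active set never grows. If all phases are good, the final stage has gap at most $16d\bar\epsilon$.

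Phase $\ell$ lasts at most $T_\ell=L_\ell(k^dn_\ell+3d^2kn'_\ell)$ rounds. Splitting according to the first phase that is not good, the expected regret is at most

$$\sum_\ell16d\epsilon_\ell(T_\ell+\delta_\ell T)+16d\bar\epsilon T.$$

We have $\epsilon_\ell T_\ell=\mathcal O\big(L_\ell(d^2k^dM+d^4H/\epsilon_\ell)\big)$. The ratios $\epsilon_\ell/\bar\epsilon$ form a geometric sequence in $[1,T]$, so

$$\sum_\ell\epsilon_\ell\delta_\ell\le2\bar\epsilon,\qquad\sum_\ell\frac{L_\ell}{\epsilon_\ell}=\mathcal O\Big(\frac{d\log(kd)}{\bar\epsilon}\Big),\qquad\sum_\ell L_\ell=\mathcal O\big(d\log^2(kdT)\big).$$

The regret is thus $\mathcal O\big(d^6H\log(kd)/\bar\epsilon+d\bar\epsilon T+d^4k^dM\log^2(kdT)\big)$. Substituting $\bar\epsilon$ proves the theorem. □

**Proof of Corollary 5.1.** The lower bound is Theorem 3.1. Regret never exceeds $T$, which settles $T\le k^d$. For $T>k^d$, apply Theorem 4.1 with

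$$B\le2\max\{1,k\sigma^2\},\qquad M\le C_d\max\{1,\sigma^d\}(\log T)^{d/2},\qquad k^d\sigma^d\le\sigma^d\sqrt{k^dT}.\qquad\square$$

**Proof of Corollary 5.2.** The displayed bounds follow from Theorems 3.2 and 4.1. If $\bar\sigma^2\ge1+\sigma^2$, the intervals defining $B$ and $\underline B$ coincide. Moreover,

$$\beta(1+\sigma^2)-\beta(\sigma^2)=1-\frac{(k-1)\sigma^2}{1+\sigma^2}.$$

This difference is nonpositive when $(k-2)\sigma^2\ge1$, and at most $1/k$ when $\sigma^2\ge1/(k-1)$. If $\sigma^2<1/(k-1)$, then $1\in[\sigma^2,\bar c]$ and $\beta(1+\sigma^2)-\beta(1)\le\sigma^2$. Since $\underline B\ge1$, the bound on $B/\underline B$ follows.

Finally, let $k=2$ and $\sigma=\bar\sigma=1$. Use the instances from the proof of Theorem 3.2 with $c=2$, changing only arm $1$ of each component $i\ge2$. With $\xi,\xi'$ independent fair signs, let this arm output $1+\xi$ if $h_i=1$, and $(\xi+\xi')/\sqrt2$ otherwise. Both noises are $1$-subgaussian, and the means and second moments are unchanged.

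The law of $|r|$ still does not depend on $\mathbf h$, and $r$ is symmetric unless $\mathbf h$ is played. The reward of $\mathbf h$ is nonzero with probability $\pi=2^{-(d-1-m)}$. Given that it is nonzero, its sign has mean $\Delta/(\rho\sqrt\pi)=\Delta/\Delta_0\le1/4$. The divergence per play from the symmetrized rewards is again at most $\Delta^2/\rho^2$. The proof of Lemma B.1 therefore applies, with base $\beta(2)=5/2=B$. □

### B.2. Technical Lemmas

**Lemma B.1 (Hidden Action).** *Let $\mathcal H\subseteq\mathcal A$ have size $N\ge2$. Suppose each $\mathbf h\in\mathcal H$ has amplitudes $\lambda^{\mathbf h}_{i,j}\ge0$ such that:*

*(i) $\lambda^{\mathbf h}_{1,j}=\sigma$ for all $j$. For $i\ge2$, $(\lambda^{\mathbf h}_{i,h_i})^2\le\bar c$, and $\lambda^{\mathbf h}_{i,j}\le\sigma$ whenever $j\ne h_i$.*

*(ii) For every $\mathbf a\in\mathcal A$, the product $A(\mathbf a)=\prod_i\lambda^{\mathbf h}_{i,a_i}$ does not depend on $\mathbf h$. It equals a constant $\rho>0$ on $\mathcal H$.*

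*Let $\Delta_0=\min_{\mathbf h}\prod_i\min\{1,\lambda^{\mathbf h}_{i,h_i}\}$. Then $R_T^\dagger\ge\frac1{16}\min\{\Delta_0T,\ \rho\sqrt{NT}\}$.*

*Proof.* Set $\Delta=\frac14\min\{\Delta_0,\rho\sqrt{N/T}\}$. In instance $\mathbf h$, arm $(i,j)$ takes values in $\{\pm\lambda^{\mathbf h}_{i,j}\}$. Its mean is zero if $j\ne h_i$, and $\min\{1,\lambda^{\mathbf h}_{i,h_i}\}$ if $j=h_i$ and $i\ge2$. Choose $\mu_{1,h_1}\in[0,\min\{1,\sigma\}]$ so that $\mu_{\mathbf h}=\Delta$.

These instances are admissible. An arm of amplitude at most $\sigma$ is $\sigma^2$-subgaussian by Hoeffding's lemma. For $i\ge2$, an arm $(i,h_i)$ of amplitude $\lambda\le1$ is deterministic. If $\lambda>1$, then $\lambda^2\le\min\{1+\sigma^2,\bar\sigma^2\}$. The arm then has variance $\lambda^2-1\le\sigma^2$ and is $\bar\sigma^2$-subgaussian.

The reward of $\mathbf a$ lies in $\{\pm A(\mathbf a)\}$ and has mean $\Delta\mathbb 1\{\mathbf a=\mathbf h\}$. Let $\mathbb P_0$ be the law of the interaction when all rewards have these amplitudes and mean zero. Let $N_{\mathbf h}$ count the plays of $\mathbf h$. Since $\Delta\le\Delta_0/4\le\rho/4$, the chain rule gives

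$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\mathbf h})=-\tfrac12\log\Big(1-\frac{\Delta^2}{\rho^2}\Big)\,\mathbb E_0N_{\mathbf h}\le\frac{\Delta^2}{\rho^2}\,\mathbb E_0N_{\mathbf h}.$$

By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_{\mathbf h}\mathbb E_{\mathbf h}N_{\mathbf h}\le\frac TN+T\,\frac\Delta\rho\sqrt{\frac T{2N}}\le\frac{3T}4.$$

Some instance therefore has regret at least $\Delta T/4$. □

**Lemma B.2.** *For $c\in[\sigma^2,1+\sigma^2]$, we have $\min\{1,c\}+\sigma^2+(k-2)\sigma^4/c\le B$.*

*Proof.* If $\sigma\ge1$, the left side is at most $1+(k-1)\sigma^2\le k\sigma^2$. If $\sigma<1$, it is convex on $[\sigma^2,1]$ and nonincreasing afterwards, so it suffices to check $c=\sigma^2$ and $c=1$. At $c=\sigma^2$ it equals $k\sigma^2$. At $c=1$ it equals $D=1+\sigma^2+(k-2)\sigma^4$.

If $(k-2)\sigma^2\le1$, then $k-2\le(k-1)/(1+\sigma^2)$, so $D\le\beta(1+\sigma^2)$. Otherwise, $k\sigma^2-D=(1-\sigma^2)\big((k-2)\sigma^2-1\big)\ge0$. □

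**Lemma B.3 (Probes Work at Every Scale).** *Consider one component whose active set $S$ contains its optimal arm $j^*$. Suppose that $c:=v_p>0$ and $|\hat u_j-v_j/c|\le\eta$ for all $j\in S$. Draw $J\sim q$ and then $x\sim\nu_J$. Then*

$$\max_{w\in\mathcal W}\mathbb E\big[w(J)^2x^2\big]\le(1+3\eta)Bc,\qquad\max_{w\in\mathcal W}\mathbb E\big[w(J)x\big]\ge(1-\eta)\sqrt c\,\mu_{j^*}.$$

*Proof.* For every $j$, we have $\gamma_j^2v_j/y_j\le c$. Hence

$$\mathbb E[w(J)^2x^2]=\sum_j\omega_j^2\gamma_j^2v_j/q_j\le(1+3\eta)Bc.$$

For the second claim, put $z_j=\gamma_j\mu_j$, so that $\mathbb E[w(J)x]=\langle\omega,z\rangle$. We show that, for some $\tau$, the orthogonal projection $\Pi$ onto $V_{j^*,\tau}$ satisfies

$$\|\Pi z\|^2\ge\frac{c\,\mu_{j^*}^2}{1+\eta}. \tag{3}$$

This suffices. A net point within $\sqrt\eta$ of the direction of $\Pi z$ has $\langle\omega,z\rangle\ge(1-\eta/2)\|\Pi z\|$, and $(1-\eta/2)/\sqrt{1+\eta}\ge1-\eta$.

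If $c\le\sigma^2$, then (3) follows from $\|\Pi z\|\ge z_{j^*}\ge\sigma\mu_{j^*}$. So let $c\in(\sigma^2,1+\sigma^2]$. Put $\theta=\sigma^2/c$ and choose a grid point $\tau\in[\theta+\eta,\theta+2\eta]$. Define

$$O=S\setminus\{p,j^*\},\qquad g_l=(\hat u_l-\tau)_+,\qquad G=\sigma^2\sum_{l\in O}g_l.$$

For $l\in O$, inequality (1) gives $\mu_l^2\ge c(\hat u_l-\eta-\theta)$. The choice of $\tau$ therefore yields

$$\mu_l^2\ge c\,g_l,\qquad y_l\le\sigma^2(g_l+\theta+3\eta). \tag{4}$$

Let $\psi'$ be $\psi_\tau$ with its entries outside $O$ set to zero. This vector lies in $V_{j^*,\tau}$ and is orthogonal to $e_p$ and $e_{j^*}$. By (4), $\langle z,\psi'\rangle\ge\sigma\sqrt c\,\|\psi'\|^2$. The direction $\psi'$ thus contributes at least $cG$ to $\|\Pi z\|^2$.

*Case $j^*=p$.* By (4), $k\sigma^2\le B$ and $\beta(c)\le B$,

$$y_p+G\ge(1+3\eta)B-(k-1)\sigma^2(\theta+3\eta)\ge B-\frac{(k-1)\sigma^4}c\ge c.$$

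Since $c\ge\mu_p^2$, we get $\|\Pi z\|^2\ge y_p\mu_p^2+cG\ge(y_p+G)\mu_p^2\ge c\mu_p^2$.

*Case $j^*\ne p$.* By (4), $y_{j^*}\le\sigma^2(1+\eta)$, $k\sigma^2\le B$ and Lemma B.2,

$$y_p+G\ge B-\sigma^2-\frac{(k-2)\sigma^4}c\ge\min\{1,c\}\ge\frac{\mu_{j^*}^2}{1+\eta}.$$

The last step uses $\mu_{j^*}^2\le1$ and $\mu_{j^*}^2\le v_{j^*}\le(1+\eta)c$. Since $\mu_p^2\ge c-\sigma^2$,

$$\|\Pi z\|^2\ge y_p\mu_p^2+cG+\sigma^2\mu_{j^*}^2\ge(y_p+G)(c-\sigma^2)+\sigma^2\mu_{j^*}^2\ge\frac{c\,\mu_{j^*}^2}{1+\eta}.\qquad\square$$

**Lemma B.4 (One Phase).** *Suppose phase $\ell$ is good, starts with $\mathbf a^*\in\mathcal S$, and satisfies $M/\epsilon_\ell\le T$. Then $\mathbf a^*$ survives, and every surviving action has gap at most $8d\epsilon_\ell$.*

*Proof.* We drop the index $\ell$. By (1) and (2), every reward has variance at most

$$\prod_i(\mu_{i,a_i}^2+\sigma^2)-\prod_i\mu_{i,a_i}^2\le(1+\sigma^2)^d-1\le d\sigma^2B^{d-1}.$$

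The estimates in the elimination step thus have error at most $\epsilon$. All means are nonnegative, so $a_i^*$ maximizes $j\mapsto\mu_{(j,\mathbf b_{-i})}$ for every $\mathbf b$. Hence $\mathbf a^*$ survives. If $\mu^*<\epsilon$, the gap bound is immediate, so assume $\mu^*\ge\epsilon$.

It suffices to find a candidate $\mathbf b$ with $\mu_{\mathbf b}\ge\mu^*/2$. Indeed, every surviving arm $(i,j)$ then satisfies

$$\frac{\mu^*}2\Big(1-\frac{\mu_{i,j}}{\mu_i^*}\Big)\le\mu_{(a_i^*,\mathbf b_{-i})}-\mu_{(j,\mathbf b_{-i})}\le4\epsilon,$$

and every surviving action has $\Delta_{\mathbf a}\le\mu^*\sum_i(1-\mu_{i,a_i}/\mu_i^*)\le8d\epsilon$. Let $v_{\max}=\max_{\mathbf a\in\mathcal S}v_{\mathbf a}$.

**Case 1: $v_{\max}\le M\mu^*$.** Each $\hat\mu_{\mathbf a}$ has error at most $2\sqrt{M\mu^*/n}\le\mu^*/4$. Hence $\mu_{\mathbf b^0}\ge\mu^*/2$.

**Case 2: $v_{\max}>M\mu^*$.**

*Part 1: The ratios are accurate.* A centered $\bar\sigma^2$-subgaussian variable $X$ satisfies $\mathbb EX^{2m}\le2\,m!\,(2\bar\sigma^2)^m$ (Boucheron et al., 2013, Theorem 2.1). For $m\ge2$ we have $2\,m!\le m^m$, so $\|X\|_{2m}\le\bar\sigma\sqrt{2m}$. By independence, every reward satisfies $\|r\|_{2s+2}\le M$.

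For an active action, Hölder's inequality gives $\mathbb Er^4\le v_{\max}^{1-1/s}M^{2+2/s}$. Since $v_{\max}>M\epsilon$ and $M/\epsilon\le T\le e^s$,

$$\frac{\mathbb Er^4}{v_{\max}^2}\le\Big(\frac M\epsilon\Big)^{1+1/s}\le\frac{eM}\epsilon.$$

By the choice of $n$, every $\hat v_{\mathbf a}$ has error at most $\eta v_{\max}/4$. In particular, $v_{\mathbf p}\ge v_{\max}/2$, so all the scales $c_i:=v_{i,p_i}$ are positive. For $\mathbf a=(j,\mathbf p_{-i})$,

$$\Big|\hat u_{i,j}-\frac{v_{i,j}}{c_i}\Big|=\frac{\big|\hat v_{\mathbf a}-v_{\mathbf a}+\hat u_{i,j}(v_{\mathbf p}-\hat v_{\mathbf p})\big|}{v_{\mathbf p}}\le\eta.$$

Lemma B.3 therefore applies to every component.

*Part 2: Some component is small.* If $\mu_i^*>\sigma$ for all $i$, then (1) gives $v_{i,j}\le(1+\sigma)\mu_i^*$. This implies $v_{\max}\le M\mu^*$, a contradiction. Fix $g$ with $\mu_g^*\le\sigma$, so that $v_{g,j}\le2\sigma^2$ for all $j$.

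*Part 3: The candidate $\mathbf b^g$ is good.* We claim that each call `Select`$(i,P)$ used to build $\mathbf b^g$ returns an arm of mean at least $(1-\eta/2)\mu_i^*$. We treat the call with $i=g$ first, so that in later calls we may assume $\mu_{g,b^g_g}\ge\mu_g^*/2$.

By independence, $\mathbb EY=\mu_{i,j}Z(\mathbf w)$, where $Z(\mathbf w)$ does not depend on $j$. Let $Z^*=\max_{\mathbf w}Z(\mathbf w)$ and $\Gamma=\prod_{l\in P}\sqrt{c_l}$. Lemma B.3, with $(1-\eta)^{d-1}\ge1/e$ and $(1+3\eta)^{d-1}\le e^3$, gives

$$\mu_i^*Z^*\ge\frac{\Gamma\mu^*}{2e},\qquad\mathbb EY^2\le2e^3\sigma^2B^{d-1}\Gamma^2.$$

For the second inequality, the first call has $|P|=d-1$ and $v_{g,j}\le2\sigma^2$. A later call has $|P|=d-2$ and $v_{i,j}\,v_{g,b^g_g}\le2\sigma^2(1+\sigma^2)\le2\sigma^2B$.

By the choice of $n'$, every estimate in the call has error at most $\Gamma\epsilon/(8ed)$. The returned arm $\hat j$ thus satisfies

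$$\mu_{i,\hat j}Z^*\ge\mu_i^*Z^*-\frac{\Gamma\epsilon}{4ed}\ge\Big(1-\frac1{2d}\Big)\mu_i^*Z^*.$$

This proves the claim, and $\mu_{\mathbf b^g}\ge(1-\frac1{2d})^d\mu^*\ge\mu^*/2$. □
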